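# Exact Phase Retrieval When a Constant Fraction of Every Mask Is Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

In coded diffraction imaging, a signal $x\in\mathbb C^d$ is multiplied by random masks and the Fourier magnitudes of the products are measured. We study this problem when an adversary rewrites a small constant fraction of the recorded entries of *every* mask. All sampling vectors may then be wrong, so guarantees for outlier-robust phase retrieval do not apply. We show that exact recovery remains possible. For quantized phase masks and bounded signals satisfying a mild moment condition, our algorithm uses $O(\log\log d)$ masks and runs in nearly-linear time. It recovers every pixel at which a strict majority of the masks is recorded correctly, and this majority condition is sharp. The main ingredient is a restricted inequality for Fourier magnitudes whose additive error is superpolynomially small in the density of wrong pixels. It lets us alternate between reconstruction and rounding until that error disappears.

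## 1 Introduction

Optical and X-ray detectors record the magnitude of a diffracted wave and lose its phase. A standard remedy is to repeat the experiment with several random masks [6].

Throughout, $\|\cdot\|$ is the root-mean-square norm and $\circ$ is the entrywise product. We fix a unitary matrix $F\in\mathbb C^{d\times d}$ with $|F_{kj}|=d^{-1/2}$, such that $F$ and $F^*$ can be applied in time $O(d\log d)$. Examples are the discrete Fourier transform in any number of dimensions and the Walsh–Hadamard transform. Let $\mathbb T_q$ be the set of $q$-th roots of unity, where $q\ge3$, and let $\mathbb T_\infty$ be the unit circle.

**Definition 1.1** (Coded Diffraction)**.** *Fix $x\in\mathbb C^d$ with $\|x\|=1$. Draw masks $m_1,\dots,m_L\in\mathbb T_q^d$ with independent uniform entries. The* waves *are $u_l=m_l\circ x$, and the measured* patterns *are $b_l=|Fu_l|$.*

Recent work [1] solves phase retrieval in nearly-linear time when the sampling vectors are Gaussian and a small fraction of the samples, including their sampling vectors, is corrupted. One of its motivations is miscalibrated hardware. In a diffraction experiment, however, miscalibration is not confined to a few samples. A single wrong entry of a mask changes all $d$ sampling vectors that use that mask. If each mask has a wrong entry, no sample is clean. We therefore count corrupted entries.

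**Definition 1.2** ($\epsilon$-Corrupted Masks)**.** *After seeing $x$, the masks and the patterns, an adversary rewrites up to $\epsilon d$ entries of each mask. The result $\hat m_1,\dots,\hat m_L$ is an $\epsilon$-corrupted record.*

Recorded entries outside $\mathbb T_q$ are visibly wrong, and we reset them to $1$.

Some pixels may be lost. Multiplying every mask at pixel $j$ by a $q$-th root of unity, and dividing $x_j$ by the same root, preserves the waves and the distribution of the masks. A record that agrees with each of these two explanations on half of the masks cannot distinguish them. This determines the goal.

**Problem 1.3** (Phase Retrieval with Corrupted Masks)**.** *Let $J$ be the set of pixels $j$ such that $\hat m_{lj}=m_{lj}$ for more than $L/2$ masks. Given an $\epsilon$-corrupted record, the patterns and $\Delta\in(0,1/2)$, find $z,v_1,\dots,v_L\in\mathbb C^d$ such that, for some $|\omega|=1$,*
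$$\|(z-\omega x)1_J\|\le\Delta\qquad\text{and}\qquad\max_l\|v_l-\omega u_l\|\le\Delta .$$

The mask errors can perturb the waves by order $\sqrt\epsilon$, so treating them as generic noise gives an error bound of that order at best. We ask:

> *Can a constant fraction of adversarial errors in every mask be corrected exactly, from the diffraction patterns alone and in nearly-linear time?*

### 1.1 Our Results

We show that it can. Call $x$ *$K$-regular* if
$$\|x\|_\infty\le K\qquad\text{and}\qquad\frac1d\sum_{j:\,x_j\ne0}\big|\ln|x_j|\big|^{14}\le K .$$
The second condition only limits the number of extremely small nonzero pixels. For example, a signal with arbitrary phases and comparable magnitudes on an unknown support of constant density is $O(1)$-regular.

**Theorem 1.4** (Main)**.** *For every $K\ge1$ and $3\le q<\infty$ there are $\epsilon_0,C,d_0>0$ such that the following holds. Let $d\ge d_0$, let $x$ be $K$-regular, let $\epsilon\le\epsilon_0$, and let $C\log\log d\le L\le d$. Then Problem 1.3 can be solved in time $\widetilde O(Ld\log(1/\Delta))$ with probability at least $1-1/d$.*

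The input has size $\Theta(Ld)$, so the running time is nearly linear. The number of measurements is within a factor $O(\log\log d)$ of optimal. The algorithm is also stable: if each pattern has adversarial noise of norm at most a small $\Delta$, the proof recovers all waves to error $O(\Delta\sqrt{\log\log d})$.

Without quantization or the moment condition, the error is still smaller than any power of $\epsilon$.

**Theorem 1.5** (General Phase Masks)**.** *In Theorem 1.4, allow $q=\infty$ and assume only $\|x\|_\infty\le K$. With the same time and success probability, the waves can be recovered to error $\Delta+\exp(-\epsilon^{-1/14})$. If $\epsilon\le(2\log_2d)^{-13}$, then Problem 1.3 can be solved.*

We can also let almost half of the experiments be replaced entirely.

**Corollary 1.6** (Mask Errors and Outliers)**.** *In Theorem 1.4, take $L=\lceil50C\log\log d\rceil$. Let the adversary also replace up to $0.49L$ pairs $(\hat m_l,b_l)$ by arbitrary data. Suppose each pixel is wrong in fewer than $L/100$ of the remaining masks. Then all of $x$ can be recovered to error $\Delta$, up to a global phase, in time $\widetilde O(d\log(1/\Delta))$ with probability $1-o(1)$.*

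### 1.2 Our Approach and Techniques

**Step 1: Robust Spectral Initialization.** The spectral matrix built from the record need not be close to its clean version in operator norm. We show that it is close to a rank-one matrix when tested on *bounded* vectors. By Grothendieck's theorem, a small set of pixels is then responsible for all large spurious eigenvalues. A randomized filter deletes pixels until the top eigenvector is close to $x$.

**Step 2: Robust Error Reduction.** We treat the waves as the unknowns and alternate two projections. The first makes the waves consistent with the record, except on a $\rho$-fraction of pixels that it leaves free. The second shrinks Fourier coefficients that exceed their measured magnitudes.

For this to converge, every structured error must noticeably increase some magnitudes. The difficulty is that a sparse error, such as a Dirac comb, can have a very concentrated spectrum. A union bound over sparse vectors is then too expensive. We control Fourier coefficients up to $\exp(\rho^{-\Omega(1)})$ times the norm of the error, and pay an additive term $\exp(-\rho^{-\Omega(1)})$ for the rest. This takes only $O(\log(1/\rho))$ masks, so the union of their wrong pixels is still sparse.

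**Step 3: Rounding.** The waves from Step 2 are much more accurate than the record used to compute them. Rounding their ratios to $\mathbb T_q$ gives a record with fewer errors. We repeat with a smaller $\rho$ and more masks. Once $\rho\le1/\mathrm{polylog}(d)$, all Fourier coefficients are controlled and the additive term vanishes.

### 1.3 Related and Prior Works

**Coded Diffraction.** Candès, Li and Soltanolkotabi [6] proved recovery from $O(\log^4d)$ masks. This was improved to $O(\log^2d)$ in [13] and to $O(\log d)$ in [15], with stability bounds in [5]. These results assume exactly known masks. They allow arbitrary signals, and the logarithmic lower bound of [13] concerns masks with zero entries. Our smaller mask count uses unimodular masks and bounded signals.

**Outlier-Robust Phase Retrieval.** The works [1, 4, 8] allow corrupted sampling vectors. They use dense Gaussian measurements and need most samples to be intact.

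**Uncertain Masks.** The closest earlier work is by Fannjiang and Liao [10], who study masks whose phases are roughly known at every pixel. They prove uniqueness for real objects, and for complex objects when a second mask is known exactly. They show that their alternating algorithm does not increase its residual, and demonstrate recovery numerically. Self-calibration from linear measurements is studied in [18]. We know of no earlier efficient algorithm with an exact recovery guarantee when all diffraction masks contain unknown errors.

**Techniques We Build On.** Grothendieck factorization is used to remove a few bad coordinates in [17]. Filtering with a trace potential comes from robust statistics (e.g., [9]). Step 2 combines error reduction [11], the convex constraints of [2, 12], and hard thresholding with relaxed sparsity [16]. Appendix B uses Maurey's sampling method level by level, as in work on restricted isometries [3, 14, 21]. It also exposes pixels in order of magnitude, as in [7], and combines this with Marton's coupling [19].

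## 2 Preliminary and Background

**Notation.** For vectors and arrays, $\operatorname{avg}$ is the average over all entries. We set $\langle a,a'\rangle=\operatorname{avg}\,\bar aa'$, so $\|a\|^2=\langle a,a\rangle$. We write $\|\cdot\|_2$ for the Euclidean norm and $\operatorname{dist}(a,a')=\min_{|\omega|=1}\|a-\omega a'\|$. Scalar functions act entrywise, and $\operatorname{sgn}(y)=y/|y|$ with $\operatorname{sgn}(0)=0$. The variable $G$ is a circular complex Gaussian with $\mathbb E|G|^2=1$. Constants may depend on $K$ and $q$, and $d$ is sufficiently large.

A *batch* is a fixed set of $M$ masks. We view its masks $m$ and waves $u$ as $M\times d$ arrays with $n=Md$ entries, and apply $F$ to each row. The map $Ah=(F(m_l\circ h))_l$ is an isometry. We write $U=Ax=Fu$. Patterns are *$\Delta$-accurate* if $b_l\ge0$ and $\|b_l-|Fu_l|\|\le\Delta$ for every $l$.

All lemmas allow $3\le q\le\infty$ and assume only $\|x\|=1$ and $\|x\|_\infty\le K$.

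**Concentration.** We use three standard facts.

**Lemma 2.1** ([19], [22], [23, Theorem 2.1.13])**.** *Let $X$ have $N$ independent coordinates in the unit disc.*

1. *If $\Pr[X\in S]\ge1/2$, then $X$ has Hamming distance at least $t$ from $S$ with probability at most $2e^{-t^2/N}$.*
2. *If $f$ is convex and $\lambda$-Lipschitz for $\|\cdot\|_2$, then $\Pr[|f(X)-\mathbb Ef(X)|>t]\le Ce^{-ct^2/\lambda^2}$.*
3. *A distribution with relative entropy $D$ with respect to the law of $X$ can be coupled with $X$ at expected Hamming distance at most $\sqrt{ND/2}$.*

**Grothendieck Factorization.** The initialization uses the following form of Grothendieck's theorem.

**Lemma 2.2** (see [20])**.** *Suppose $|\langle h,Eh'\rangle|\le\gamma\|h\|_\infty\|h'\|_\infty$ for all $h,h'\in\mathbb C^d$. Then there are probability vectors $p,p'$ such that, for all $h,h'$,*
$$|\langle h,Eh'\rangle|\le2\gamma\Big(\sum_jp_j|h_j|^2\Big)^{1/2}\Big(\sum_jp'_j|h'_j|^2\Big)^{1/2}.$$

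**Gaussian Averages.** On bounded vectors, the entries of $A$ have nearly Gaussian statistics.

**Lemma 2.3.** *For $\alpha,H>0$ there is $c>0$ such that the following holds for all large $d$. Let $f:\mathbb C^2\to[-H,H]$ be $H$-Lipschitz. Fix $x',h'$ with $\|x'\|_\infty,\|h'\|_\infty\le H$, and an array $o$. Let $(G_1,G_2)$ be a circular Gaussian pair with the same Gram matrix as $(x',h')$. With probability at least $1-4e^{-cn}$,*
$$\big|\operatorname{avg}f(Ax',Ah'+o)-\operatorname{avg}_i\mathbb Ef(G_1,G_2+o_i)\big|\le\alpha .$$

*Proof.* Each pair $((Ax')_i,(Ah')_i)$ is a sum of $d$ independent terms of size $O(H/\sqrt d)$. Since $\mathbb Em_{lj}=\mathbb Em_{lj}^2=0$, its first two moments match those of $(G_1,G_2)$. Lindeberg's replacement argument gives error $O_H(d^{-1/2})$ for test functions with bounded third derivatives. After smoothing $f$, it gives error $o(1)$, uniformly in $o_i$.

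Changing $t$ mask entries changes the empirical average by $O(H^2\sqrt{t/n})$. By Lemma 2.1(1), this average is within $\alpha/4$ of its median with probability $1-4e^{-cn}$. As the average is bounded, its median is within $\alpha/2$ of its mean. □

## 3 Phase Retrieval with Corrupted Masks

We state the guarantees for Steps 1 and 2 and derive our results from them.

**Lemma 3.1** (Robust Spectral Initialization)**.** *For every $\eta>0$ there are $M_0$ and $\epsilon_1>0$ such that the following holds for $\epsilon,\Delta\le\epsilon_1$. From an $\epsilon$-corrupted record of $M_0$ masks and $\Delta$-accurate patterns, we can compute $z_0$ with $\operatorname{dist}(z_0,x)\le\eta$ in time $\widetilde O(d)$, with probability at least $1-d^{-3}$.*

Step 2 uses a working record $r\in\mathbb C^{M\times d}$ for a batch. Pixel $j$ is *good* for $r$ if its columns satisfy
$$u_{\cdot j}\in\mathbb C\,r_{\cdot j}\subseteq\mathbb C\,m_{\cdot j},$$
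and *bad* otherwise. For an integer parameter $\Lambda$, define
$$\rho=\Lambda^{-12},\qquad\xi(\Lambda)=\begin{cases}2^{-\Lambda/2}&\text{if }\Lambda<\log_2d,\\0&\text{if }\Lambda\ge\log_2d.\end{cases}$$

**Lemma 3.2** (Robust Error Reduction)**.** *There are positive constants $\Lambda_0,C_0,\kappa,\eta_0,\Delta_0$ with the following property. Fix $\Lambda_0\le\Lambda\le2\log_2d$ and a batch with $C_0\log\Lambda\le M\le\Lambda$. With probability at least $1-d^{-3}$ over the masks, the following holds for all inputs simultaneously.*

*Suppose $r$ has at most $\kappa\rho d$ bad pixels, $\operatorname{dist}(v^0,u)\le\eta_0$, and the patterns are $\Delta$-accurate with $0<\Delta\le\Delta_0$. Then Algorithm 3 returns $v$ with $\operatorname{dist}(v,u)=O(\Delta+\xi(\Lambda))$ in time $\widetilde O(Md\log(1/\Delta))$.*

We prove these lemmas in Sections 4 and 5. Because Lemma 3.2 holds for all inputs at once, the same masks can be reused at every stage.

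> **Algorithm 1: Recovery with Corrupted Masks**
>
> 1. Compute $z_0$ by Lemma 3.1. Set $v^0_l=\hat m_l\circ z_0$ and $r=\hat m$. Set $\Lambda=\Lambda_1$, a large constant.
> 2. Let $M'=\lceil C_0\log\Lambda\rceil$. For each $l\in[L]$, run Algorithm 3 on the batch $[M']\cup\{l\}$, using the corresponding rows of $r$ and $v^0$. Call the output $v^{(l)}$.
> 3. If $\xi(\Lambda)\le\Delta$, go to line 5.
> 4. Let $\tau=2^{-\Lambda/6}$. For all $l,j$, set $r_{lj}=0$ if $|v^{(l)}_{1j}|\le\tau/2$. Otherwise set $r_{lj}$ to the point of $\mathbb T_q$ nearest to $v^{(l)}_{lj}/v^{(l)}_{1j}$. Double $\Lambda$ and go to line 2.
> 5. Multiply each $v^{(l)}$ by the unit scalar that brings its first row closest to the first row of $v^{(1)}$. Let $v_l$ be its row $l$.
> 6. Let $z_j$ be the median of $(v_{lj}/\hat m_{lj})_{l\in[L]}$, taken separately for real and imaginary parts. Return $z,v_1,\dots,v_L$.

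*Proof of Theorem 1.4.* We analyze the algorithm for $\Delta$-accurate patterns, with $\Delta$ below a small constant. There are $O(\log\log d)$ stages. In each, $\Lambda\le2\log_2d$, so $M'=O(\log\log d)\le L$. By a union bound, the conclusions of Lemmas 3.1 and 3.2 hold for all stages and batches with probability at least $1-1/d$.

Take $\eta=\eta_0/2$. On every batch,
$$\operatorname{dist}(v^0,u)\le\eta+2K\sqrt\epsilon\le\eta_0$$
when $\epsilon_0$ is small.

Define $r^\star_{lj}=m_{lj}/m_{1j}$ if $x_j\ne0$, and $r^\star_{lj}=0$ otherwise. We maintain the following invariant:

> Each row of $r$ differs from its target in at most $\Lambda^{-13}d$ entries. The target is $m$ in the first stage and $r^\star$ afterwards.

It holds initially if $\epsilon_0\le\Lambda_1^{-13}$. A pixel at which all rows of a batch agree with the target is good. Hence each batch has at most $(M'+1)\Lambda^{-13}d\le\kappa\rho d$ bad pixels. Lemma 3.2 gives unit scalars $\omega_l$ such that every row of $v^{(l)}-\omega_lu$ has norm at most
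$$e=O\big(\sqrt{\log\Lambda}\,(\Delta+\xi(\Lambda))\big).\tag{1}$$

Suppose line 4 is reached. Then $\Delta<\xi(\Lambda)$, so $e\le2^{-\Lambda/3}$. Consider a pixel $j$ with $|x_j|\notin(0,\tau)$ at which rows $1$ and $l$ both have error at most $\tau/(10q)$. If $x_j=0$, line 4 sets $r_{lj}=0$. If $|x_j|\ge\tau$, then $|v^{(l)}_{1j}|>\tau/2$, and the computed ratio is within $1/(4q)<\sin(\pi/q)$ of $r^\star_{lj}$. In both cases $r_{lj}=r^\star_{lj}$.

By Markov's inequality and regularity, the fraction of other pixels is at most
$$\frac{200q^2e^2}{\tau^2}+\frac K{\ln^{14}(1/\tau)}=O\big(2^{-\Lambda/3}+\Lambda^{-14}\big)\le(2\Lambda)^{-13},$$
provided $\Lambda_1$ is large. This preserves the invariant.

In the last stage, (1) gives $e=O(\Delta\sqrt{\log\log d})$. After line 5, the first rows of $v^{(l)}$ and $v^{(1)}$ differ by at most $2e$. Since $\|u_1\|=1$, the updated scalars satisfy $|\omega_l-\omega_1|\le4e$. Thus $\|v_l-\omega_1u_l\|\le5e$ for every $l$.

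A median lies between the smallest and largest member of any strict majority. For $j\in J$, this gives
$$|z_j-\omega_1x_j|^2\le2\sum_l|v_{lj}-\omega_1u_{lj}|^2 ,$$
so $\|(z-\omega_1x)1_J\|\le5e\sqrt{2L}$. For exact patterns, run the algorithm with precision $\Delta/(C'L)$ for a large constant $C'$. It makes $O(L\log\log d)$ calls to Algorithm 3, each taking time $\widetilde O(d\log(1/\Delta))$. □

*Proof of Theorem 1.5.* Run lines 1, 2, 5 and 6 once, with $\Lambda=\min\{\lfloor\epsilon^{-1/13}\rfloor,\lceil\log_2d\rceil\}$. Quantization and the moment condition were used only for line 4, so (1) still holds. For small $\epsilon$, the contribution of $\xi(\Lambda)$ to $5e$ is at most $\exp(-\epsilon^{-1/14})$. It is zero if $\epsilon\le(2\log_2d)^{-13}$. Rescale $\Delta$ as before. □

*Proof of Corollary 1.6.* Run Algorithm 1 on every $T\subseteq[L]$ with $|T|\ge0.02L$, and call the output $z^T$. There are at most $2^L=\mathrm{polylog}(d)$ such sets. Let $S^\star$ index the pairs that were not replaced. If $T\subseteq S^\star$, every pixel has a correct majority in $T$. By a union bound, with probability $1-o(1)$ all such $T$ satisfy $\operatorname{dist}(z^T,x)\le\Delta/3$.

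Search for $S$ with $|S|\ge0.51L$ such that $\operatorname{dist}(z^S,z^T)\le2\Delta/3$ for all $T\subseteq S$ with $|T|\ge0.02L$. The set $S^\star$ qualifies. For any qualifying $S$, taking $T=S\cap S^\star$ gives $\operatorname{dist}(z^S,x)\le\Delta$. Return $z^S$. □

## 4 Robust Spectral Initialization

This section proves Lemma 3.1. Define
$$T(t)=\min(t,1)-\mathbb E\min(|G|,1),\qquad\beta=\mathbb E\big[T(|G|)|G|^2\big]\in(0,1].$$
Let $\hat A$ be the isometry built from the first $M_0$ recorded masks. Define Hermitian operators $Y$ and $E$ by
$$\langle h,Yh\rangle=\operatorname{avg}\,T(b)|\hat Ah|^2,\qquad\langle h,Eh\rangle=\langle h,Yh\rangle-\beta|\langle x,h\rangle|^2 .$$
Their operator norms are at most $1$ and $2$, respectively. We can multiply by $Y$ in time $O(d\log d)$.

**Lemma 4.1.** *For every $\alpha>0$ there are $M_0$ and $\epsilon_1>0$ such that the following holds with probability at least $1-e^{-d}$. For all inputs with $\epsilon,\Delta\le\epsilon_1$ and all $h$, we have $|\langle h,Eh\rangle|\le\alpha\|h\|_\infty^2$.*

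The proof is in Appendix A. Below, $\zeta$ is a small constant depending on $\eta$, and $p=\lceil C\zeta^{-1}\log d\rceil$.

> **Algorithm 2: Robust Spectral Initialization**
>
> Start with all pixels active. Repeat at most $O_\zeta(\log^2d)$ times:
>
> 1. Let $P$ project onto the active pixels, and let $Z=P(I+Y)P/2$. Draw a standard complex Gaussian vector $g$. Set $y=Z^pg$ and $h=y/\|y\|$, aborting if $y=0$.
> 2. If $\|h\,1_{\{|h|>2K\}}\|\le\zeta^{1/3}$, return $h$.
> 3. Let $w_j=|h_j|^2/d$. Choose $\lambda$ so that $\pi_j=\min(1,\lambda w_j)$ satisfies $\sum_j\pi_jw_j=\zeta^2/2$. Delete each pixel $j$ independently with probability $\pi_j$.

*Proof of Lemma 3.1.* Apply Lemma 4.1 with $\alpha$ much smaller than $\zeta^8/K^4$. By polarization, Lemma 2.2 applies with $\gamma=4\alpha$. Let $B$ be the set of pixels at which either probability vector exceeds $1/(\sqrt\alpha d)$. Then $|B|\le2\sqrt\alpha d$, and
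$$|\langle h,Eh\rangle|\le8\sqrt\alpha\|h\|^2\quad\text{whenever }h\text{ vanishes on }B.\tag{2}$$

Call a round *normal* if at most $\zeta^2d/K^2$ pixels have been deleted before it, and $\langle h,Zh\rangle\ge\lambda_{\max}(Z)-\zeta$. By the usual analysis of the power method, the second condition holds in every round with probability $1-o(1)$.

In a normal round, $\|Px-x\|\le\zeta$. Also $\langle x,Yx\rangle\ge\beta-K^2\alpha$. Hence $\langle h,Yh\rangle\ge\beta-O(\zeta)$, which gives
$$\operatorname{dist}(h,x)^2\le2\big(1-|\langle x,h\rangle|^2\big)=O\big(\zeta+|\langle h,Eh\rangle|\big).\tag{3}$$

*Correctness.* If $h$ is returned, split it at magnitude $2K$. Lemma 4.1 gives $|\langle h,Eh\rangle|=O(\zeta^{1/3})$. If the round is normal, (3) gives $\operatorname{dist}(h,x)=O(\zeta^{1/6})\le\eta/3$.

*Number of deletions.* Suppose a normal round has $\|h1_B\|\le\zeta$. By (2) and (3), $\operatorname{dist}(h,x)=O(\sqrt\zeta)$. Since $\|x\|_\infty\le K$,
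$$\|h1_{\{|h|>2K\}}\|\le2\operatorname{dist}(h,x)\le\zeta^{1/3},$$
and $h$ is returned.

Thus a normal round that reaches line 3 has $\sum_{j\in B}w_j>\zeta^2$. The pixels with $\pi_j=1$ have total weight at most $\zeta^2/2$. Therefore
$$\sum_{j\in B}\pi_j\ge\frac{\lambda\zeta^2}2\ge\frac{\zeta^2}2\sum_j\pi_j .$$
Each pixel of $B$ is deleted at most once. So the expected total number of deletions in normal rounds is at most $2|B|/\zeta^2$. By Markov's inequality, this number is at most $\zeta^2d/K^2$ with probability at least $0.99$. By induction, all rounds are normal with probability at least $0.98$.

*Termination.* Let $\Phi=\operatorname{tr}Z^{2p}\le d$, and set $\Phi=0$ once the algorithm returns or aborts. If deletions change $P$ to $P'$, Jensen's inequality in an eigenbasis of $P'ZP'$ gives
$$\operatorname{tr}(P'ZP')^{2p}\le\operatorname{tr}(P'Z^{2p}P').$$
So $\Phi$ falls by at least the sum of $(Z^{2p})_{jj}$ over the deleted pixels.

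By the Paley–Zygmund inequality and Gaussian tail bounds, with probability at least $1/10$ we have both $\|y\|_2^2\ge\Phi/2$ and $|y_j|^2\le5(Z^{2p})_{jj}\ln d$ for all $j$. On this event, either the algorithm returns or
$$\sum_j\pi_j(Z^{2p})_{jj}\ge\frac{\zeta^2\Phi}{20\ln d}.$$
After $O_\zeta(\log^2d)$ rounds, we therefore have $\mathbb E\Phi\le0.01\cdot4^{-p}$. But while the algorithm is running with at most $\zeta^2d/K^2$ deletions, $\lambda_{\max}(Z)\ge1/2$ and $\Phi\ge4^{-p}$.

One run thus succeeds with probability at least $0.97$ and takes time $\widetilde O(d)$. Perform $O(\log d)$ runs, and return an output within distance $2\eta/3$ of more than half of the outputs. It is within $\eta$ of $x$ with the required probability. □

## 5 Robust Error Reduction

This section proves Lemma 3.2. Let $\mathcal C(r,k)$ be the set of arrays $v$ such that $v_{\cdot j}\in\mathbb Cr_{\cdot j}$ for all but at most $k$ pixels. The projection $\Pi_{r,k}$ keeps the $k$ columns farthest from their subspaces $\mathbb Cr_{\cdot j}$, and projects every other column onto its subspace.

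> **Algorithm 3: Robust Error Reduction**
>
> Set $v=v^0$ and $k=\lfloor\rho d/2\rfloor$. Repeat $O(\log(1/\Delta))$ times:
>
> 1. $v\leftarrow\Pi_{r,k}\,v$.
> 2. $v\leftarrow v/\|v\|$, unless $v=0$.
> 3. $v\leftarrow F^*\big(\operatorname{sgn}(Fv)\circ\min(|Fv|,b)\big)$.
>
> Return $v$.

The next lemma is our main technical result. It shows that line 3 makes progress against every structured error. We prove it in Appendix B.

**Lemma 5.1** (Restricted Magnitude Inequality)**.** *There are constants $c_0\in(0,1/4]$, $C_0$ and $\Lambda_0$ with the following property. Let $\Lambda_0\le\Lambda\le2\log_2d$ and $C_0\log\Lambda\le M\le\Lambda$. With probability at least $1-d^{-3}$, every $\delta\in\mathcal C(m,\rho d)$ with $|\langle u,\delta\rangle|\le c_0\|\delta\|$ satisfies*
$$\big\|\big(|F(u+\delta)|-|Fu|\big)_+\big\|\ge c_0\|\delta\|-4\xi(\Lambda).$$

Line 1 loses little of this progress, because it frees many more pixels than are bad.

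**Lemma 5.2** (cf. [16])**.** *If $u\in\mathcal C(r,k_0)$ and $k_0<k$, then $\|\Pi_{r,k}v-u\|\le(1+\sqrt{k_0/k})\|v-u\|$ for every $v$.*

*Proof.* Let $v^\perp$ and $u^\perp$ be the columnwise components orthogonal to $\mathbb Cr_{\cdot j}$. Let $S$ be the set of nonzero columns of $u^\perp$, and let $S'$ be the set of kept columns. Let $y$ be $v^\perp$ restricted to $S\setminus S'$. Then $\Pi_{r,k}v-u+y$ is an orthogonal projection of $v-u$, so its norm is at most $\|v-u\|$.

Each column of $y$ is no longer than any column of $v^\perp$ in $S'\setminus S$. On the latter set, $v^\perp=(v-u)^\perp$. Since $|S\setminus S'|/|S'\setminus S|\le k_0/k$, we get $\|y\|\le\sqrt{k_0/k}\,\|v-u\|$. □

*Proof of Lemma 3.2.* Assume the event of Lemma 5.1. Suppose an iteration starts with $e=\operatorname{dist}(v,u)\le\eta_0$.

By Lemma 5.2, line 1 increases the distance by a factor $1+O(\sqrt\kappa)$. A vector within distance $t<1$ of a unit vector is, after normalization, within distance $t/\sqrt{1-t^2}$ of it. So for small $\kappa$ and $\eta_0$, the distance after line 2 satisfies $\eta\le(1+c_0^2/16)e$.

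The algorithm commutes with global phases, so we may assume that $\delta=v-u$ has norm $\eta$. Then $\langle u,v\rangle$ is real. Both arrays have unit norm, so $\langle u,\delta\rangle=-\eta^2/2$. At each good pixel that was not kept, $\delta_{\cdot j}\in\mathbb Cm_{\cdot j}$. Hence $\delta\in\mathcal C(m,\rho d)$, and Lemma 5.1 applies.

With exact patterns, line 3 projects onto the convex set $\{v:|Fv|\le|U|\}$, which contains $u$. The squared distance afterwards is at most
$$\eta^2-\big\|(|Fv|-|U|)_+\big\|^2\le\eta^2-\big(c_0\eta-4\xi(\Lambda)\big)_+^2 .$$
Using $b$ in place of $|U|$ moves the output by at most $\Delta$. Considering separately whether $c_0\eta\ge8\xi(\Lambda)$, we find that the iteration ends at distance at most
$$(1-c_0^2/8)\eta+O(\xi(\Lambda))+\Delta\le(1-c_0^2/16)e+O(\xi(\Lambda)+\Delta).$$
This is at most $\eta_0$ when $\Lambda_0$ is large and $\Delta_0$ is small. Iterating gives the claimed error. Each iteration takes time $O(Md\log d)$. □

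## 6 Conclusions and Future Directions

We showed that diffraction patterns contain enough information to correct a constant fraction of adversarial errors in every quantized mask, and that the correction can be computed in nearly-linear time. Exact phase retrieval is therefore possible without a single correct sampling vector.

Our guarantees concern a bounded signal fixed before the masks are drawn, and we did not optimize the constant $\epsilon_0$. Three questions remain. Does a constant number of masks suffice? Can continuous masks be corrected exactly at a constant error rate? How many isolated outliers within each pattern can be tolerated together with mask errors?

## A Omitted Proofs in Section 4

*Proof of Lemma 4.1.* Let $\gamma=\alpha/10$, and choose $R$ with $\mathbb E(|G|^2-R^2)_+\le\gamma$. Define
$$f_1(U,V)=\min(|V|,R)^2,\qquad f_2(U,V)=T(|U|)f_1(U,V).$$
Take a $\gamma$-net of $\{\|h\|_\infty\le1\}$ in the sup norm, of size at most $(3/\gamma)^{2d}$. For large $M_0$, Lemma 2.3 holds with error $\gamma$ for both functions and all pairs $(x,h)$ with $h$ in the net, with probability at least $1-e^{-d}$.

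Fix such an $h$ and let $V=Ah$. The Gaussian pair is $G_1=G$ and $G_2=\langle x,h\rangle G+G'$, with $G'$ independent of $G$. Thus $\mathbb E[T(|G|)|G_2|^2]=\beta|\langle x,h\rangle|^2$. Also $\operatorname{avg}|V|^2=\|h\|^2=\mathbb E|G_2|^2$. It follows that
$$\operatorname{avg}(|V|^2-f_1)\le2\gamma,\qquad\big|\operatorname{avg}f_2-\beta|\langle x,h\rangle|^2\big|\le2\gamma .$$

In $\langle h,Yh\rangle=\operatorname{avg}T(b)|\hat Ah|^2$, we make three replacements. Replacing $\hat Ah$ by $V$ costs at most $4\sqrt\epsilon$, since $\|\hat Ah-V\|\le2\sqrt\epsilon$. Replacing $|V|^2$ by $f_1$ costs at most $2\gamma$. Replacing $T(b)$ by $T(|U|)$ costs at most $R^2\Delta$.

Hence $|\langle h,Eh\rangle|\le5\gamma$ on the net when $\epsilon_1$ is small. Passing to arbitrary $h$ with $\|h\|_\infty\le1$ costs at most $4\gamma$. □

## B Omitted Proofs in Section 5

We prove Lemma 5.1. Throughout, $\Lambda_0\le\Lambda\le2\log_2d$ and $C_0\log\Lambda\le M\le\Lambda$. Let $H=\Lambda^6=\rho^{-1/2}$. Let $\mathcal S$ be the set of arrays $s$ with $\|s\|\le1$ and at most $2\rho d$ nonzero columns.

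We will write $F\delta=Ah+Fs$, where $\|h\|_\infty\le H$ and $s\in\mathcal S$. Lemma B.1 shows that $Ah$ contributes little to the large Fourier coefficients. Lemmas B.2 and B.3 handle the small and large coefficients, respectively.

### B.1 The Dense Part Has a Spread Spectrum

**Lemma B.1.** *For every $\alpha\in(0,1)$ there is $R_0$ such that the following holds when $C_0$ and $\Lambda_0$ are large enough. With probability at least $1-e^{-d/H^2}$, all $h$ with $\|h\|\le1$ and $\|h\|_\infty\le H$ satisfy $\|(|Ah|-R_0)_+\|\le\alpha$.*

*Proof.* Round real and imaginary parts toward zero to multiples of $\alpha/4$. It suffices to prove the bound $\alpha/2$ for the resulting grid vectors. Each coordinate of such a vector has at most $H^3$ possible values.

Suppose the event that some grid vector violates this bound has probability $p_0>e^{-d/H^2}$. Draw $m$ conditioned on this event, and let $h=h(m)$ be the first violating vector in a fixed order. All expectations below refer to this experiment.

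*Exposing the pixels.* Define
$$J_0=\{j:|h_j|^2\le1\},\qquad J_a=\{j:2^{a-1}<|h_j|^2\le2^a\}\quad(1\le a\le I),$$
where $I=\lceil2\log_2H\rceil$. With $n_a=|J_a|$, we have $\sum_a2^an_a\le3d$. Let $T_a=(J_a,h|_{J_a})$, and let $X_a$ consist of the mask columns in $J_a$. Expose these variables in the order $T_I,X_I,\dots,T_0,X_0$.

Compare $T_a$ with the distribution that includes each pixel independently with probability $H^{-2}$ and gives it a uniform grid value. Gibbs' inequality bounds the Shannon entropy:
$$\operatorname{Ent}(T_a)\le5\,\mathbb E[n_a]\ln H+2d/H^2 .$$

Let $D_a$ be the expected relative entropy of $X_a$, given everything exposed before it, with respect to the uniform distribution. Fix a value $t$ of $(T_I,\dots,T_a)$. Given $t$, the law of $m$ has relative entropy $\ln(1/(p_0\Pr[t]))$ with respect to the original product law. The sets $J_I,\dots,J_a$ are now fixed and disjoint. Applying the chain rule and averaging over $t$ gives
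$$D_a\le\frac d{H^2}+\sum_{a'\ge a}\operatorname{Ent}(T_{a'}).$$
Since $\sum_{a\le a'}2^a\le2^{a'+1}$ and $2^I\le2H^2$, we obtain
$$\sum_a2^aD_a=O(d\log H).\tag{4}$$

*Coupling.* Conditionally on the variables exposed before $X_a$, use Lemma 2.1(3) to couple $X_a$ with a uniform block $X'_a$. Use independent auxiliary randomness for each $a$. The earlier blocks $X'_{a'}$ depend only on earlier exposed variables and their own auxiliary randomness. Hence $X'_a$ remains uniform after also conditioning on them.

Assemble the blocks $X'_a$ into an array $m'$. By Cauchy–Schwarz and (4),
$$\mathbb E\|(m-m')\circ h\|^2\le\frac4{Md}\sum_a2^a\sqrt{M\,\mathbb E[n_a]\,D_a}=O\left(\sqrt{\frac{\log H}M}\right).$$
For large $C_0$, this is at most $(\alpha/8)^2$.

Each entry $S=\sum_jF_{kj}h_jm'_{lj}$ is a martingale sum over the blocks. Its coefficients are predictable, and their squared moduli sum to at most $1$. Applying Hoeffding's lemma block by block gives $\mathbb Ee^{t\operatorname{Re}S}\le e^{t^2/2}$, and likewise for $\operatorname{Im}S$. So $\mathbb E(|S|-R_0)_+^2\le(\alpha/8)^2$ for large $R_0$.

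By the triangle inequality, $\mathbb E\|(|Ah|-R_0)_+\|\le\alpha/4$. This contradicts the choice of $h$. □

### B.2 Small Fourier Coefficients

Let $\pi(y)=y/\max(1,|y|)$ and $c_1=\mathbb E(\operatorname{Re}\pi(G))_+>0$. Define the bounded Lipschitz function
$$f(U,V)=\big(\operatorname{Re}\,\overline{\pi(U)}\pi(V)\big)_+-c_1|\pi(V)| .$$
By rotation invariance, $\mathbb Ef(G,V)=0$ for every fixed $V$.

**Lemma B.2.** *Fix $\gamma\in(0,1/2)$. If $\Lambda_0$ is large enough, then with probability at least $1-e^{-d}$, all $\|h\|\le1$ and $s\in\mathcal S$ satisfy*
$$|\operatorname{avg}f(U,Ah+Fs)|\le C\big(\gamma+|\langle x,h\rangle|\big),$$
*where $C$ is an absolute constant.*

*Proof.* It suffices to treat $\gamma$-nets for $h$ and $s$. The number of pairs is at most $2^d(3/\gamma)^{2d+4\rho n}$.

Fix a pair. Obtain $x'$ and $h'$ from $x$ and $h$ by zeroing the pixels where $|h_j|>K/\gamma$. There are at most $\gamma^2d/K^2$ such pixels, so $\|x-x'\|\le\gamma$. Condition on their mask columns. This fixes $o=A(h-h')+Fs$ and does not affect the law of $(Ax',Ah')$.

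Replace $U$ by $Ax'$, at cost $O(\gamma)$, and apply Lemma 2.3 with error $\gamma$. The Gaussian pair can be written as
$$G_1=\|x'\|G,\qquad G_2=\frac{\langle x',h\rangle}{\|x'\|}G+G',$$
with $G'$ independent of $G$. Since $\mathbb Ef(G,G'+o_i)=0$, the Lipschitz property gives
$$|\mathbb Ef(G_1,G_2+o_i)|=O(\gamma+|\langle x,h\rangle|).$$
The failure probability is at most $4e^{-cn}$, with $c=c(\gamma,K)>0$. For large $\Lambda_0$, both $d/n$ and $\rho$ are small enough for the union bound. □

### B.3 Large Fourier Coefficients

Fix a smooth function $\varphi:\mathbb C\to[0,1]$ supported on $\{|y-2|\le1\}$, with $\mu=\mathbb E\varphi(G)>0$. Let $\psi(t)=(1-|\log_2t|)_+$, with $\psi(0)=0$. Define
$$g_\tau(U,W)=\psi(|W|/\tau)\,|W|^2\big(\varphi(\bar U\operatorname{sgn}W)-\mu\big).$$
This function vanishes unless $\tau/2<|W|<2\tau$, and it is bounded by $4\tau^2$. Because $\varphi$ has compact support, $g_\tau$ is $O(\tau)$-Lipschitz in $W$, uniformly in $U$.

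**Lemma B.3.** *With probability at least $1-d^{-4}$, all $s\in\mathcal S$ and all $\tau\in\{1,2,4,\dots,2^\Lambda\}$ satisfy $|\operatorname{avg}g_\tau(U,Fs)|=O(\Lambda^{-2})$.*

*Proof.* Fix $\tau$ and write $W=Fs$. By Cauchy–Schwarz, every row satisfies
$$\sum_j\big(|\operatorname{Re}s_{lj}|+|\operatorname{Im}s_{lj}|\big)\le\sigma:=2d\sqrt{\rho\Lambda}.$$
Thus $|W_i|\le\sigma/\sqrt d$. We may assume $\tau^2\le16\Lambda^{-11}d$, since otherwise $g_\tau(U,W)=0$.

*A small set of approximants.* Each row of $s$ is a convex combination of the $4d+1$ vectors $0,\pm\sigma e_j,\pm\mathrm i\sigma e_j$. Replace it by the mean of
$$N=\lceil64\Lambda^{-6}d/\tau^2\rceil=O(\Lambda^{-6}d/\tau^2)$$
independent samples from this combination. Let $W'$ be the transform of the resulting array. Hoeffding's inequality gives
$$\Pr\big[|W'_i-W_i|>\tau\Lambda^{-2}\big]\le4e^{-4\Lambda}\le8^{-\Lambda}.$$
Hence some outcome has error at most $\tau\Lambda^{-2}$ outside an $8^{-\Lambda}$-fraction of the entries. Fix such an outcome.

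At most $16n/\tau^2$ entries have $|W_i|>\tau/4$. So at most $17n/\tau^2$ entries have $|W'_i|>\tau/2$. Moreover, for every $U$,
$$\operatorname{avg}|g_\tau(U,W)-g_\tau(U,W')|\le\frac{16}{\tau^2}\,O(\tau^2\Lambda^{-2})+8\tau^28^{-\Lambda}=O(\Lambda^{-2}).$$
The approximants form a set that does not depend on the masks. Each row is determined by a multiset of $N$ samples, and $d/N\le\Lambda^64^\Lambda$. The logarithm of the number of approximants is therefore at most
$$M\ln\binom{N+4d}N=O(MN\Lambda)=O(\Lambda^{-5}n/\tau^2).\tag{5}$$

*Concentration for one approximant.* For fixed $W'$, we have
$$\operatorname{avg}g_\tau(U,W')=\sum_iw_i\big(\varphi(\bar U_i\omega_i)-\mu\big),$$
where $|\omega_i|=1$, $0\le w_i\le4\tau^2/n$ and $\sum_iw_i\le68$. By Lindeberg's argument, its mean is $O(d^{-1/2})=O(\Lambda^{-2})$.

Let $\Gamma(y)=C\sqrt{1+|y|^2}$. For a large constant $C$, both $\Gamma$ and $\varphi+\Gamma$ are convex and Lipschitz. The map $m\mapsto U$ is linear and $K$-Lipschitz for $\|\cdot\|_2$. So the sum is a difference of two convex functions of $m$, each with Lipschitz constant $O(\|w\|_2)=O(\tau/\sqrt n)$. By Lemma 2.1(2), it deviates from its mean by more than $\Lambda^{-2}$ with probability at most
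$$C\exp(-c\Lambda^{-4}n/\tau^2).$$

For large $\Lambda$, this exponent dominates (5). Finally,
$$\Lambda^{-4}n/\tau^2\ge\max\{\Lambda^{-4}4^{-\Lambda}d,\ \Lambda^7/16\}\ge\log^2d .$$
Here the first term suffices if $\Lambda\le\sqrt{\log d}$, and the second suffices otherwise. A union bound over the approximants and over $\tau$ completes the proof. □

### B.4 Proof of Lemma 5.1

We choose the constants in the following order. Take $\alpha$ sufficiently small compared with $\mu$, and let $R_0$ be given by Lemma B.1. Let $R\ge\max(1,R_0/\alpha)$ be a power of two. Take $\gamma$ and $c_0$ sufficiently small compared with $c_1/R^2$ and $\mu$. Finally take $C_0$, and then $\Lambda_0$, sufficiently large.

Assume the events of Lemmas B.1–B.3. Also assume $(\operatorname{avg}|U|^4)^{1/4}\le2$. This last quantity is convex and $Kn^{-1/4}$-Lipschitz in $m$, with mean at most $2^{1/4}$. By Lemma 2.1(2), the assumption fails with probability at most $Ce^{-c\sqrt n}$. The total failure probability is at most $d^{-3}$.

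Let $\delta\neq0$ be as in the lemma, and put $\eta=\|\delta\|$ and $V=F\delta/\eta$. Let $s$ be the part of $\delta/\eta$ on the columns that are not multiples of $m_{\cdot j}$ or have root-mean-square norm above $H$. There are at most $2\rho d$ such columns, so $s\in\mathcal S$. The remaining part is $m\circ h$, with $\|h\|\le1$ and $\|h\|_\infty\le H$. Therefore
$$V=Ah+W,\qquad W=Fs,\qquad|\langle x,h\rangle|\le c_0+K\sqrt{2\rho}.$$

Define $Q=(\operatorname{Re}\,\overline{\operatorname{sgn}U}\,V)_+$. Entrywise,
$$(|U+\eta V|-|U|)_+\ge\max\{\eta Q,\ \eta|V|-2|U|\}.\tag{6}$$
We consider three cases.

*Case 1: $\|V1_{\{|V|>2^\Lambda\}}\|\ge1/4$.* This is impossible if $\Lambda\ge\log_2d$, because $|V_i|\le\sqrt n<d$. Otherwise, the set $\Omega=\{|V|>2^\Lambda\}$ has density at most $4^{-\Lambda}$. The fourth-moment bound gives $\|U1_\Omega\|\le2\cdot2^{-\Lambda/2}$. By (6), the norm in Lemma 5.1 is at least $\eta/4-4\xi(\Lambda)$.

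In the other two cases we show $\|Q\|\ge c_0$, which suffices by (6).

*Case 2: $\|V1_{\{|V|\le R\}}\|\ge1/2$.* Then $\operatorname{avg}|\pi(V)|\ge1/(4R^2)$. Since $Q\ge f(U,V)+c_1|\pi(V)|$, Lemma B.2 gives
$$\|Q\|\ge\operatorname{avg}Q\ge\frac{c_1}{4R^2}-C\big(\gamma+c_0+K\sqrt{2\rho}\big)\ge c_0 .$$

*Case 3: neither of the above holds.* The entries with $R<|V|\le2^\Lambda$ then carry at least half of $\|V\|^2$. Let $g$ be the sum of $g_\tau$ over $\tau=R,2R,\dots,2^\Lambda$. Then
$$g(U,V)=\chi(|V|)\,|V|^2\big(\varphi(\bar U\operatorname{sgn}V)-\mu\big),$$
where $0\le\chi\le1$, $\chi=1$ on $[R,2^\Lambda]$, and $\chi=0$ on $[0,R/2]$. Lemma B.3 gives $|\operatorname{avg}g(U,W)|=O(1/\Lambda)$.

Let $\Omega=\{\max(|V|,|W|)>R/2\}$, which has density at most $8/R^2$. Entrywise,
$$|g(U,V)-g(U,W)|\le C\,|Ah|\,(|V|+|W|)\,1_\Omega .$$
By Lemma B.1, $\|(Ah)1_\Omega\|\le\alpha+\sqrt8R_0/R\le4\alpha$. Cauchy–Schwarz now gives $|\operatorname{avg}g(U,V)|=O(\alpha+1/\Lambda)$. Hence
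$$\operatorname{avg}\,\chi(|V|)|V|^2\varphi(\bar U\operatorname{sgn}V)\ge\frac\mu2-O(\alpha+1/\Lambda)\ge\frac\mu4 .$$
On the support of $\varphi$ we have $\operatorname{Re}y\ge|y|/2$. So each term of this average is at most $4Q_i^2$, and $\|Q\|\ge\sqrt\mu/4\ge c_0$. □
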